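\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\reals}{\mathbb R}
\newcommand{\ints}{\mathbb Z}
\newcommand{\expect}{\mathbb E}
\newcommand{\prob}{\operatorname{Pr}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\round}[1]{\lceil #1\rfloor}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}

\title{High order polynomial phase estimation at low\\ signal-to-noise ratio is as hard as tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polynomial phase estimators that tolerate the most noise are slow, and the fast ones need a strong signal. We show that this cannot be avoided when the order grows, provided that tensor principal component analysis (PCA) is as hard as conjectured. Consider $N$ consecutive samples in white Gaussian noise of a signal of order $N^\alpha$, with $0<\alpha<1/3$ and with coefficients uniform on the identifiable region. Least squares phase unwrapping recovers the signal at signal-to-noise ratios above $N^{-1+2\alpha+\epsilon}$. Under the conjecture, no polynomial time estimator finds even a correlated waveform at ratios below $N^{-(1-\alpha)/2-\epsilon}$. The reduction rests on an approximate form of aliasing. In the other direction, for a fixed order and a fixed noise distribution satisfying the known conditions for asymptotic normality, we compute the least squares unwrapping estimator exactly, with probability tending to one, in $O(N\log^2N)$ operations.
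\end{abstract}

\noindent\emph{Keywords:} polynomial phase signals, phase unwrapping, aliasing, average-case complexity.

\section{Introduction}

Signals whose phase is a polynomial in time model the echoes of accelerating targets in radar and sonar, and they are searched for in pulsar astronomy~\cite{KZ}. Put $j=\sqrt{-1}$ and let $y(t)=\mu_0+\mu_1t+\dots+\mu_mt^m$ be an unknown real polynomial of order $m$. A receiver observes
\begin{equation}\label{eq:model}
Y_n=\rho s_n+X_n,\qquad s_n=e^{2\pi jy(n)},\qquad n=1,\dots,N,
\end{equation}
where $\rho>0$ is the amplitude and $X_1,\dots,X_N$ is noise. When the noise has unit variance, $\rho^2$ is the signal-to-noise ratio (SNR).

Estimators for this model are of two kinds. Some optimise a criterion over all coefficients. They work at low SNR, but a grid fine enough for the search has about $N^{m(m+1)/2}$ points. Others lower the order by differencing the phase~\cite{PF,Kitchen,DLL}. They are fast, but every difference amplifies the noise. The \emph{least squares unwrapping} (LSU) estimator is of the first kind. McKilliam, Quinn, Clarkson, Moran and Vellambi~\cite{MQCMV} proved its consistency and asymptotic normality for fixed $m$. They asked whether it, or an approximation to it, can be computed quickly. The algorithms for it in~\cite{thesis} take polynomial time, with an exponent that grows with $m$. Behind their question is a broader one: can any fast estimator match the noise tolerance of a full search?

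In this paper we show that it cannot when the order grows, assuming the standard conjecture on the hardness of tensor PCA. For $m=\lfloor N^\alpha\rfloor$ with $\alpha<1/3$, the LSU estimator recovers the signal once $\rho^2\ge N^{-1+2\alpha+\epsilon}$. Under the conjecture, every polynomial time estimator fails when $\rho^2\le N^{-(1-\alpha)/2-\epsilon}$. For small $\alpha$ the loss is nearly $5\log_{10}N$ decibels. Under the subexponential form of the conjecture, a gap is already present at order $(\log N)^{1+\epsilon}$. These results concern typical data: the noise is white and Gaussian, the samples are consecutive, and the coefficients are uniform on the identifiable region. We know of no earlier average-case reduction to this problem.

We also give an answer for fixed order and fixed noise. Under the hypotheses of the central limit theorem in~\cite{MQCMV}, we find the exact LSU estimator in $O(N\log^2N)$ operations with probability tending to one. For growing order and fixed SNR we prove two weaker obstructions, one from the decoding of Reed--Muller codes and one from pseudorandom functions.

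The reason for the hardness is aliasing. The exact aliases of a polynomial phase signal come from the integer valued polynomials~\cite{MC}. We show that the same polynomials let a phase of moderate order imitate any sequence with a short squarefree period, up to a negligible error. If the time $n$ is labelled by its residues modulo $k$ primes of size $d$, then a record of length about $d^k$ becomes an array with $k$ indices. Every rank one array of signs is then almost exactly a polynomial phase signal of order $O(d)$.

Several ingredients are borrowed. The congruence in Lemma~\ref{lem:cong} is classical; see~\cite{Wilson}. Closely related facts underlie nonclassical polynomials~\cite{TZ}, modulus amplification~\cite{BT}, and the work of Bhrushundi, Hosseini, Lovett and Rao~\cite{BHLR} on real polynomials modulo one on the Boolean cube. Labelling time by residues is the device of the prime factor Fourier transform~\cite{Good}. Splitting a Gaussian observation into independent copies is standard in average-case reductions~\cite{BBH}, and sharpening a tensor estimate by one contraction goes back to~\cite{RM}. Coarse-to-fine search and refinement by regression are familiar in signal processing~\cite{KZ,OShea}. What our algorithm adds is a proof that it reaches the exact global minimiser.

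Section~\ref{sec:alias} develops approximate aliasing. Section~\ref{sec:results} defines the LSU estimator and states the main theorems. Recovery by the LSU estimator is proved in Section~\ref{sec:recovery}, and hardness in Section~\ref{sec:hard}. Section~\ref{sec:boolean} gives the reductions from Boolean functions, and Section~\ref{sec:alg} describes and analyses the fast algorithm. Two probabilistic lemmas are left to the appendices.

\section{Approximate aliasing}\label{sec:alias}

We write $\round{x}$ for the integer nearest to $x$, with ties rounded up, and $\fr{x}=x-\round{x}$. The order of a polynomial always means an upper bound on its degree. Let $\mathcal Z$ be the group of polynomials of order $m$ that are integer valued on $\ints$. The binomial coefficients $\binom{t}{0},\dots,\binom{t}{m}$ form an integer basis of $\mathcal Z$. Two phases give the same signal on $\ints$ exactly when they differ by an element of $\mathcal Z$, and the box
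\[
B=\prod_{k=0}^m\Bigl[-\frac{1}{2\,k!},\frac{1}{2\,k!}\Bigr)
\]
contains the coefficient vector of one polynomial from each class~\cite[Section 3]{MQCMV}. It is called the identifiable region. The uniform distribution on $B$ is the translation invariant distribution on the classes. It can also be generated by giving $\binom{t}{0},\dots,\binom{t}{m}$ independent coefficients uniform on $[0,1)$.

\begin{definition}
A real sequence $\phi(1),\dots,\phi(N)$ is \emph{$(m,\eta)$-realisable} if some real polynomial $y$ of order $m$ satisfies $|\fr{y(n)-\phi(n)}|\le\eta$ for $n=1,\dots,N$.
\end{definition}

A sum of $J$ sequences that are $(m,\eta)$-realisable is $(m,J\eta)$-realisable. The order does not increase, and we use this repeatedly.

\begin{lemma}\label{lem:cong}
Let $p$ be prime, let $b$ be a positive integer, and let $F:\ints\to\ints$ have period $p$. There is an integer valued polynomial $G$ of order $pb-1$ with $G(n)\equiv F(n)\pmod{p^b}$ for all $n\ge0$.
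\end{lemma}
\begin{proof}
Let $E$ be the unit shift and $\Delta=E-1$. We have $(x-1)^p=x^p-1+pH(x)$ for some $H\in\ints[x]$. Since $E^pF=F$, it follows that $\Delta^pF=pH(E)F$. The sequence $H(E)F$ is again integer valued with period $p$, so $p^b$ divides $\Delta^iF$ whenever $i\ge pb$. Take for $G$ the terms with $i<pb$ in Newton's formula $F(n)=\sum_{i\ge0}\Delta^iF(0)\binom ni$.
\end{proof}

\begin{lemma}\label{lem:switch}
Let $p$ be prime, let $b$ be a positive integer, and let $y_0,\dots,y_{p-1}$ be real polynomials of order $D$. The sequence $y_{n\bmod p}(n)$ is $(D+pb,\;p^{-b}(N+1)^D)$-realisable.
\end{lemma}
\begin{proof}
Write $y_a(n)=\sum_{i\le D}c_i(a)\binom ni$ and put $F_i(n)=\round{p^bc_i(n\bmod p)}$. Let $G_i$ be the polynomial that Lemma~\ref{lem:cong} gives for $F_i$. The polynomial $p^{-b}\sum_{i\le D}G_i(n)\binom ni$ has order $D+pb$. At each $n\ge0$ it differs by an integer from $p^{-b}\sum_{i\le D}F_i(n)\binom ni$. For $n\le N$, this last sum differs from $y_{n\bmod p}(n)$ by at most $p^{-b}\sum_{i\le D}\binom ni\le p^{-b}(N+1)^D$.
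\end{proof}

\begin{theorem}\label{thm:periodic}
Let $p_1,\dots,p_r\le N$ be distinct primes and put $L_i=\log(N+1)/\log p_i$. Every real sequence with period $p_1\cdots p_r$ is $(m,rN^{-4})$-realisable if $m\ge4\prod_{i=1}^r(3p_iL_i)$.
\end{theorem}
\begin{proof}
We show by induction that the error $rN^{-4}$ is achieved at an order $D_r$ with $D_r+4\le4\prod_{i\le r}(3p_iL_i)$. When $r=0$ the sequence is constant and $D_0=0$.

For the inductive step let $\phi$ have period $p_1\cdots p_r$. By the Chinese remainder theorem, $\phi$ agrees on each class $a$ modulo $p_r$ with a sequence of period $p_1\cdots p_{r-1}$. Let $y_a$ realise that sequence at order $D=D_{r-1}$. Apply Lemma~\ref{lem:switch} with $p=p_r$ and $b=\lceil(D+4)L_r\rceil$. The additional error is at most $(N+1)^{-4}$. The new order $D_r=D+p_rb$ satisfies
\[
D_r+4\le(D+4)+2p_rL_r(D+4)\le3p_rL_r(D+4).\qedhere
\]
\end{proof}

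\section{The least squares unwrapping estimator and its complexity}\label{sec:results}

Let $\Theta_n=\angle Y_n/(2\pi)$. Then $\Theta_n=\fr{y(n)+\Phi_n}$, where $\Phi_n\in[-1/2,1/2)$ is the phase noise. The LSU estimator is a polynomial $\widehat z$ of order $m$ that minimises
\[
SS(z)=\sum_{n=1}^N\fr{\Theta_n-z(n)}^2.
\]
Finding it is a nearest lattice point problem~\cite{thesis}.

A \emph{standard complex normal} variable is circularly symmetric with $\expect|X|^2=1$. By the \emph{Gaussian model} we mean~\eqref{eq:model} with independent standard complex normal noise and with coefficients uniform on $B$. Estimators may use $N$, $m$ and $\rho$, and may be randomised.

We judge an estimator by the waveform $u\in\mathbb C^N$ that it returns. Put
\[
\corr(u,s)=\frac{|\sum_nu_n\bar s_n|}{\|u\|\,\|s\|},
\]
where $\|\cdot\|$ is the Euclidean norm and $\corr(0,s)=0$. Along a sequence of parameters, an estimator \emph{weakly recovers} the signal if there is $\gamma>0$ such that eventually $\prob\{\corr(u,s)\ge\gamma\}\ge\gamma$. This asks very little. An estimator whose phase error tends to zero uniformly over the record, as in~\cite{MQCMV}, has correlation tending to one.

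\begin{theorem}\label{thm:lsu}
There is an absolute constant $C$ with the following property. Let $m\ge1$, $N\ge2$ and $0<\rho\le1$. In the Gaussian model, with probability at least $1-1/N$, every $\tau\ge0$ and every polynomial $z$ of order $m$ with $SS(z)\le SS(\widehat z)+\tau N$ satisfy
\[
\frac1N\sum_{n=1}^N|e^{2\pi jz(n)}-s_n|^2\le\frac C\rho\Bigl(\tau+m\sqrt{\frac{\log N}{N}}\Bigr).
\]
\end{theorem}

So the LSU estimator recovers the signal, with vanishing mean square error, whenever $\rho\le1$ and $N\rho^2/(m^2\log N)\to\infty$.

In \emph{tensor PCA}~\cite{RM} of order $k$ and dimension $d$, one observes
\[
T_{a_1\dots a_k}=\lambda x_{a_1}\cdots x_{a_k}+G_{a_1\dots a_k},\qquad 0\le a_1,\dots,a_k<d.
\]
Here $x$ is uniform on $\{\pm1\}^d$ and the entries of $G$ are independent real standard normal variables. An algorithm \emph{solves} the problem if, for all large $d$, it returns $x$ or $-x$ with probability bounded away from zero.

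\begin{hypothesis}\label{hyp:poly}
For fixed $k\ge3$ and $\epsilon>0$, no randomised polynomial time algorithm solves tensor PCA with $\lambda=d^{-k/4-\epsilon}$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:sub}
For fixed $k\ge3$, $\epsilon>0$ and $0<\theta<1$, no randomised algorithm with running time $\exp(d^\theta)$ solves tensor PCA with $\lambda=d^{-k/4-\theta(k-2)/4-\epsilon}$.
\end{hypothesis}

These are the usual conjectures that the known algorithms~\cite{HSS,WEM} have the best possible exponents; see~\cite[Sections 2.2 and 2.6]{WEM}. They are unproved. The evidence includes sum-of-squares and low-degree lower bounds~\cite{HKPRSS,KWB}, and reductions that connect the problem with hypergraph planted clique and noisy $k$-XOR~\cite{BB,BH}. We need them only for large $k$.

In statements about hardness, fixed exponents are rational, time is counted in bit operations, and real data are read to polynomially many bits. As is customary, we describe reductions with exact real numbers. Their rounding errors can be made exponentially small, and the effect on the distribution of the rounded samples is then negligible.

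\begin{theorem}\label{thm:hard}
Consider the Gaussian model.
\begin{enumerate}
\item Assume Hypothesis~\ref{hyp:poly}. Fix $0<\alpha<1$ and $\beta>(1-\alpha)/2$, and let $m=\lfloor N^\alpha\rfloor$ and $\rho^2=N^{-\beta}$. No polynomial time estimator weakly recovers the signal.
\item Assume Hypothesis~\ref{hyp:sub}. Fix an integer $K\ge3$ and $0<\theta<1$. Let $N=N(m)$ be computable in time polynomial in $m$, with $N\le\exp(m^\theta)$ and $\log N/\log m\to\infty$, and let $\rho^2=m^K/N$. No estimator with running time $\exp(m^\theta)N^{O(1)}$ weakly recovers the signal as $m\to\infty$.
\end{enumerate}
\end{theorem}

Compare this with Theorem~\ref{thm:lsu}. In part 1 the LSU estimator succeeds, while all polynomial time estimators fail, throughout the region
\[
0<\alpha<\frac13,\qquad\frac{1-\alpha}2<\beta<1-2\alpha.
\]
In this region, therefore, Hypothesis~\ref{hyp:poly} rules out computing the LSU estimator in polynomial time with probability bounded away from zero. It also rules out finding a polynomial that minimises $SS$ to within $o(\rho N)$.

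In part 2 the LSU estimator always succeeds, because $m^2\log N=o(m^K)$. Taking $N$ close to $\exp(m^\theta)$ gives order about $(\log N)^{1/\theta}$. At that order, under Hypothesis~\ref{hyp:sub}, no polynomial time estimator comes within any fixed power of $\log N$ of the SNR that suffices for the LSU estimator.

Theorem~\ref{thm:hard} concerns an SNR that tends to zero. The next theorem describes what fast algorithms would imply at a fixed SNR, or for arbitrary data. Recall that $\mathsf{ACC}^0$ circuits have polynomial size and constant depth, and use AND, OR, NOT and counting gates with a fixed modulus.

\begin{theorem}\label{thm:boolean}
Fix $0<\alpha<1/2$ and let $m=\lfloor N^\alpha\rfloor$.
\begin{enumerate}
\item Suppose that, for one fixed $\rho>0$, a polynomial time estimator achieves $N^{-1}\|u-s\|^2\to0$ in probability in the Gaussian model. Then there is an algorithm, running in time $2^{O(v)}$, with the following property. Let $F$ be any polynomial on $\mathbb F_2^v$ of degree at most $\alpha v/(13\log_2v)$. Given the $2^v$ values $\sqrt2\rho(-1)^{F(x)}$, each with independent real standard normal noise added, the algorithm recovers all but a vanishing fraction of the values of $F$ with probability tending to one.
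\item Suppose that, for some fixed $K\ge1$, a polynomial time algorithm maps every $\Theta_1,\dots,\Theta_N$ to a number between $\min SS$ and $1+(\log N)^K\min SS$. Then for every $\delta>0$, every family of $\mathsf{ACC}^0$ functions on $\ell$ bits can be distinguished from random functions, by oracle queries, in time $2^{\ell^\delta}$.
\end{enumerate}
\end{theorem}

The algorithm in part 1 would be a decoder for Reed--Muller codes of degree proportional to $v/\log v$. The polynomial time decoders known to us at a fixed noise level reach only degrees of about $\sqrt v$~\cite{SSV}. The conclusion of part 2 would break the candidate pseudorandom function of~\cite{BIPSW}. The existence of such functions is a less established assumption than Hypothesis~\ref{hyp:poly}.

Our last theorem returns to the setting of~\cite{MQCMV}. The phase noise has \emph{zero intrinsic mean} if $\expect\fr{\Phi_1+x}^2$ is minimised over $[-1/2,1/2)$ only at $x=0$.

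\begin{theorem}\label{thm:alg}
Fix $m\ge1$. There is an algorithm that uses $O(N\log^2N)$ arithmetic operations, comparisons and roundings, and has the following property. Let $\Phi_1,\Phi_2,\dots$ be independent with a fixed density $f$ and zero intrinsic mean. Suppose that $f(\fr x)$ is continuous at $-1/2$ and that $f(-1/2)<1$. Then, whatever the true coefficients, the algorithm returns an exact minimiser of $SS$ with probability $1-O(N^{-2})$.
\end{theorem}

The algorithm does not need to know $f$. Its constants grow rapidly with $m$, and we have not tested it numerically.

\section{Proof of recovery}\label{sec:recovery}

Here we prove Theorem~\ref{thm:lsu}. In the Gaussian model the $\Phi_n$ are independent, and independent of $y$. Polar coordinates show that their density is $f(\phi)=F(\cos2\pi\phi)$, where
\[
F(t)=\int_0^\infty2r\,e^{-r^2-\rho^2+2r\rho t}\,dr.
\]
For $|t|\le1$ and $\rho\le1$ we have $F'(t)\ge4\rho\int_0^\infty r^2e^{-(r+1)^2}dr=c_1\rho$.

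Put $g(x)=\expect\fr{\Phi_1+x}^2-\expect\fr{\Phi_1}^2$. This function is even and has period one. For $0\le x\le1/2$,
\[
g'(x)=2\int_0^{1/2}w\bigl(f(w-x)-f(w+x)\bigr)\,dw
\ge4c_1\rho\sin(2\pi x)\int_0^{1/2}w\sin(2\pi w)\,dw.
\]
The inequality uses $\cos2\pi(w-x)-\cos2\pi(w+x)=2\sin(2\pi w)\sin(2\pi x)\ge0$. Integration gives $g(x)\ge c_2\rho\,|1-e^{2\pi jx}|^2$ for all $x$, with $c_2>0$ absolute.

Condition on $y$ and put $S=SS/N$. Apply Lemma~\ref{lem:uniform} of Appendix~\ref{app:uniform} with $t=(m+1)\sqrt{\log(N+1)/N}$. With probability at least $1-1/N$, it bounds $\sup_z|S(z)-\expect S(z)|$ by a quantity $\omega=O(m\sqrt{\log N/N})$. If $S(z)\le S(\widehat z)+\tau$, then $S(z)\le S(y)+\tau$, and hence
\[
\frac{c_2\rho}N\sum_{n=1}^N|e^{2\pi jz(n)}-s_n|^2\le\frac1N\sum_{n=1}^Ng\bigl(y(n)-z(n)\bigr)=\expect S(z)-\expect S(y)\le\tau+2\omega.
\]
This proves the theorem.

\section{Proof of hardness}\label{sec:hard}

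Take distinct primes with product $M\le N$, and let $\mathcal A$ be the product of their sets of residues. Let $a(n)\in\mathcal A$ list the residues of $n$. Each point of $\mathcal A$ equals $a(n)$ for at most $R=\lceil N/M\rceil$ of the times $1,\dots,N$, and $RM\le2N$. The first step converts a noisy array on $\mathcal A$ into a sample from the Gaussian model.

\begin{proposition}\label{prop:convert}
Let $\phi:\mathcal A\to\reals$ be such that $\phi(a(n))$ is $(m,\eta)$-realisable. Suppose that we observe
\[
Z_a=\kappa e^{2\pi j\phi(a)}+X_a,\qquad a\in\mathcal A,
\]
with independent standard complex normal noise and known $\kappa\ge\rho\sqrt R$. A randomised procedure, which does not depend on $\phi$ and takes time polynomial in $N$ and $m$, produces samples $Y_1,\dots,Y_N$ and numbers $w_1,\dots,w_N$ of modulus one. These can be coupled with samples $Y'$ and signal $s$ from the Gaussian model so that
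\[
\max_n|s_n-w_ne^{2\pi j\phi(a(n))}|\le2\pi\eta,\qquad\prob\{Y\ne Y'\}\le4\rho\eta\sqrt N.
\]
Consequently, suppose that an estimator has $\prob\{\corr(u,s)\ge\gamma\}\ge\gamma$, that $\eta\le\gamma/25$, and that $8\rho\eta\sqrt N\le\gamma$. Then one call to the estimator gives an array $U$ with $\prob\{\corr(U,e^{2\pi j\phi})\ge\gamma/2\}\ge\gamma/2$.
\end{proposition}
\begin{proof}
Replacing $Z_a$ by $cZ_a+\sqrt{1-c^2}X_a'$, with fresh noise $X_a'$ and $c=\rho\sqrt R/\kappa$, lowers the amplitude to $\rho\sqrt R$. Append $R-1$ fresh noise variables to the result and apply an orthogonal matrix whose first column is constant and positive. This gives $R$ independent observations of $\rho e^{2\pi j\phi(a)}$ in standard complex normal noise. Assign to each time $n$ a different one of the observations at $a(n)$.

Now draw a polynomial $z$ uniformly modulo $\mathcal Z$. Put $w_n=e^{2\pi jz(n)}$, and let $Y_n$ be $w_n$ times the observation assigned to $n$. Given $z$, the vector $Y$ has independent standard complex normal noise and mean $\rho w_ne^{2\pi j\phi(a(n))}$.

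Let $y_0$ realise $\phi(a(n))$. The procedure does not need to know $y_0$. The polynomial $y=y_0+z$ is uniform modulo $\mathcal Z$, and its signal $s$ satisfies the first inequality. Given $z$, the mean of $Y$ is within Euclidean distance $2\pi\rho\eta\sqrt N$ of $\rho s$. Two standard complex normal vectors whose means are at distance $D$ have total variation distance at most $D/\sqrt\pi$. This gives the coupling.

For the last claim, run the estimator on $Y$ and put $U_a=\sum_{n:\,a(n)=a}u_n\bar w_n$. With probability at least $\gamma/2$ we have both $Y=Y'$ and $\corr(u,s)\ge\gamma$. In that case
\[
\Bigl|\sum_aU_ae^{-2\pi j\phi(a)}\Bigr|\ge(\gamma-2\pi\eta)\|u\|\sqrt N,\qquad\|U\|\le\sqrt R\,\|u\|.
\]
Since $RM\le2N$, the correlation is at least $(\gamma-2\pi\eta)/\sqrt2\ge\gamma/2$.
\end{proof}

We apply this to the following array. Fix $k$, and choose distinct primes $p_1,\dots,p_k$ in $[d/2,d]$, which is possible for large $d$. Let $q$ be either $1$ or a prime larger than $d$. For each residue $b$ modulo $q$, let $x^{(b)}$ be an independent uniform vector in $\{\pm1\}^d$. The \emph{layered array} is
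\begin{equation}\label{eq:layers}
Z_{b,a_1,\dots,a_k}=\frac\lambda{\sqrt6}\,x^{(b)}_{a_1}\cdots x^{(b)}_{a_k}+X_{b,a_1,\dots,a_k},\qquad0\le b<q,\quad0\le a_i<p_i.
\end{equation}
It has $M=qp_1\cdots p_k$ entries. Its phase is
\begin{equation}\label{eq:phase}
\phi(b,a_1,\dots,a_k)=\sum_{i=1}^k\frac{1-x^{(b)}_{a_i}}4,
\end{equation}
and the $i$th term, as a function of time, has period $qp_i$.

Lemma~\ref{lem:boost} below shows that weak recovery of this array solves tensor PCA, provided that $\lambda^2d^{k-2}/\log d\to\infty$. So it is enough to choose parameters for which Proposition~\ref{prop:convert} applies.

\begin{proof}[Proof of Theorem~\ref{thm:hard}, part 1]
Suppose that a polynomial time estimator weakly recovers the signal. Put $A=(k-2)/(1-\alpha)$. Since $\alpha>0$ and $\beta/(1-\alpha)>1/2$, we can fix $k\ge8$ so large that
\[
A>k+1\qquad\text{and}\qquad A\beta>k/2.
\]
Choose $0<\epsilon<1/4$ with $k/2+2\epsilon<A\beta$, and put $\lambda=d^{-k/4-\epsilon}$. Then $\lambda^2d^{k-2}\ge d$.

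Let $N=\lceil d^A\rceil$, and let $q$ be a prime between $N/(2d^k)$ and $N/d^k$. For large $d$ we have $q>d$. Also $2^{-k-1}N\le M\le N$, so $R\le2^{k+1}$.

All the primes are at least $d/2$, so the numbers $L_i$ in Theorem~\ref{thm:periodic} are bounded. By that theorem, each term of~\eqref{eq:phase} is realisable with error $2N^{-4}$ at order $O(qd)=O(d^{A-k+1})$. The order available is
\[
m\ge d^{\alpha A}-1=d^{A-k+2}-1.
\]
Thus, for large $d$, the phase is $(m,2kN^{-4})$-realisable for every choice of the $x^{(b)}$. Finally,
\[
\rho^2R\le2^{k+1}d^{-A\beta}\le\lambda^2/6.
\]
Proposition~\ref{prop:convert} and Lemma~\ref{lem:boost} now solve tensor PCA in time polynomial in $N$, hence in $d$. This contradicts Hypothesis~\ref{hyp:poly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}, part 2]
Suppose that such an estimator exists. Fix $\theta'$ with $\theta<\theta'<1$, and fix $k$ with $(1-\theta')k/2>K+1$. Put
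\[
m=(K+1)d,\qquad q=1,\qquad\lambda^2=d^{K+1-k}.
\]
Then $\lambda^2d^{k-2}=d^{K-1}$. Also $\lambda=d^{-k/4-\theta'(k-2)/4-\epsilon}$, where $2\epsilon=(1-\theta')k/2+\theta'-K-1>0$.

For large $d$ we have $M\le d^k\le N$. Lemma~\ref{lem:switch}, with $D=0$ and $b=K+1$, shows that~\eqref{eq:phase} is $(m,\eta)$-realisable with $\eta=k(2/d)^{K+1}$. Hence $\eta\to0$ and $\rho\eta\sqrt N=m^{K/2}\eta\to0$. Moreover
\[
\rho^2R\le\frac{2m^K}M=O(d^{K-k}),
\]
which is eventually less than $\lambda^2/6$. Proposition~\ref{prop:convert} and Lemma~\ref{lem:boost} solve tensor PCA in time $\exp(O(m^\theta))\le\exp(d^{\theta'})$. This contradicts Hypothesis~\ref{hyp:sub}.
\end{proof}

We now supply the lemma used in both parts.

\begin{lemma}\label{lem:boost}
Fix $k\ge3$ and $\gamma>0$, and suppose that $\lambda^2d^{k-2}/\log d\to\infty$. Suppose that an algorithm, given~\eqref{eq:layers}, returns $U$ with $\prob\{\corr(U,e^{2\pi j\phi})\ge\gamma\}\ge\gamma$. Then one call to it, and further time polynomial in $q$ and $d$, solves tensor PCA with success probability at least $\gamma^3/4-o(1)$.
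\end{lemma}
\begin{proof}
Split $T$, as in Proposition~\ref{prop:convert} but with real noise, into copies $T^1,T^2,T^3$. These have amplitude $\lambda/\sqrt3$ and are independent given $x$. With a fresh real noise array $G'$, the entries of $(T^1+jG')/\sqrt2$ with $a_i<p_i$ have the distribution of one layer of~\eqref{eq:layers}. Place them in a uniformly chosen layer $b^*$, and generate the other layers independently. The index $b^*$ is independent of the completed array and its vectors $x^{(b)}$.

Run the algorithm. Call a layer \emph{good} if $U$ has correlation at least $\gamma/2$ with $e^{2\pi j\phi}$ on that layer, and let $J$ be the number of good layers. If the overall correlation is at least $\gamma$, then the Cauchy--Schwarz inequality, applied separately to the bad and the good layers, gives
\[
\gamma\|U\|\sqrt M\le\frac\gamma2\|U\|\sqrt M+\|U\|\sqrt{JM/q}.
\]
So $J\ge\gamma^2q/4$. Therefore $b^*$ is good with probability at least $\gamma^3/4$. Suppose that it is.

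Let $\xi$ be the real array with entries $x_{a_2}\cdots x_{a_k}$, where $a_i<p_i$. Cut layer $b^*$ of $U$ into slices by fixing $a_1$. By the Cauchy--Schwarz inequality, some slice has correlation at least $\gamma/2$ with $\xi$. Since $\xi$ is real, so does the real part or the imaginary part of that slice. After normalising this part, we have a real unit array $\omega$ with
\[
|\omega\cdot\xi|\ge(\gamma/2)(d/2)^{(k-1)/2}.
\]
Contracting $T^2$ with $\omega$ in its last $k-1$ indices gives $(\lambda/\sqrt3)(\omega\cdot\xi)x$ plus a standard normal vector in $\reals^d$. Since $\lambda^2d^{k-1}/\log d\to\infty$, its signs are $\pm x$ with probability $1-o(1)$.

Trying the real and imaginary part of every slice produces at most $2d$ sign vectors $c$. Return one that maximises $|T^3\cdot c^{\otimes k}|$. The signal in this statistic has size $\lambda d^k/\sqrt3$ when $c=\pm x$, and at most $\lambda(d-2)^k/\sqrt3$ otherwise. The gap is at least $2\lambda d^{k-1}/\sqrt3$. With probability $1-o(1)$, the noise is $O(d^{k/2}\sqrt{\log d})$ for every candidate, which is of smaller order than the gap. So the vector returned is $\pm x$.
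\end{proof}

\section{Proof of the reductions from Boolean functions}\label{sec:boolean}

Both parts of Theorem~\ref{thm:boolean} follow from an embedding of almost the whole Boolean cube into a record.

\begin{lemma}\label{lem:cube}
For large $v$ one can find, in time $2^{O(v)}$, distinct primes with product $N\in[(1-1/v)2^v,2^v]$ and an identification of $\mathcal A$ with a subset of $\{0,1\}^v$, such that the following holds. For every real multilinear polynomial $P$ of degree at most $r$, where $1\le r\le v$, the sequence $P(a(n))$ is $(v^{12r},N^{-2})$-realisable.
\end{lemma}
\begin{proof}
Put $b=\lceil10\log_2v\rceil$ and divide the $v$ coordinates into blocks whose sizes $b_i$ are $b$ or $b+1$. By Huxley's theorem~\cite{Huxley}, the interval $[x-x^{4/5},x]$ contains asymptotically $x^{4/5}/\log x$ primes. So we can choose distinct primes $p_i\in[(1-v^{-2})2^{b_i},2^{b_i}]$, one for each block. Their product $N$ is in the stated range. Identify the residues modulo $p_i$ with their binary expansions in block $i$.

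A monomial of $P$ involves at most $r$ blocks, so as a function of time its period is a product of at most $r$ of the primes. Since $p_i\le4v^{10}$ and $L_i\le v$, Theorem~\ref{thm:periodic} realises it, together with its coefficient, at order $4(12v^{11})^r\le v^{12r}$ and with error $rN^{-4}$. There are at most $2^v\le2N$ monomials, so the total error is at most $N^{-2}$.
\end{proof}

If $r\le\alpha v/(13\log_2v)$, then $v^{12r}\le\lfloor N^\alpha\rfloor$ for large $v$.

\begin{proof}[Proof of Theorem~\ref{thm:boolean}, part 1]
Let $P$ be half the real sum of the monomials of $F$, so that $e^{2\pi jP}=(-1)^F$. To each observation indexed by $\mathcal A$, add $j$ times a fresh real standard normal variable, and divide by $\sqrt2$. This gives the array of Proposition~\ref{prop:convert} with $\phi=P$, $\kappa=\rho$, $R=1$ and $\eta=N^{-2}$.

Run the estimator on the converted samples. With probability tending to one, $|u_n-s_n|<1/2$ for all but $o(N)$ of the times $n$. At these times the real part of $u_n\bar w_n$ has sign $(-1)^{F(a(n))}$. The points outside $\mathcal A$ form a fraction at most $1/v$ of the cube.
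\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boolean}, part 2]
We use the following result~\cite[Corollary 2.11]{BHLR}. If $F$ is an $\mathsf{ACC}^0$ function on $\ell$ bits and $\epsilon>0$, then there is a real multilinear polynomial $P$, of degree polylogarithmic in $\ell/\epsilon$, with $|\fr{P-F/2}|\le\epsilon$ on the whole cube. The degree bound depends on $F$ only through the size, depth and modulus of the circuit.

We may assume that $\delta\le1$. Put $v=\lfloor\ell^{\delta/2}\rfloor$ and fix all but $v$ inputs of the oracle $F$ to zero. Query $\Theta_n=F(a(n))/2$ for $n=1,\dots,N$, and run the approximation algorithm. This takes time $2^{O(v)}\le2^{\ell^\delta}$.

Suppose that $F$ belongs to the family, and take $\epsilon=v^{-K}$. The degree of $P$ is polylogarithmic in $v$, so Lemma~\ref{lem:cube} gives $\min SS\le N(v^{-K}+N^{-2})^2$. Since $\log N\le v$, the output is $o(N)$.

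Suppose instead that $F$ is random. Then the $\Theta_n$ are independent and uniform on $\{0,1/2\}$, and $\expect\fr{\Theta_n-x}^2\ge1/16$ for every $x$. Since $\alpha<1/2$, Lemma~\ref{lem:uniform} gives $\min SS\ge N/17$ with probability tending to one. Comparing the output with $N/20$ distinguishes the two cases.
\end{proof}

\section{Proof of exact computation in near linear time}\label{sec:alg}

In this section we prove Theorem~\ref{thm:alg}. Constants may depend on $m$ and $f$, and $N$ is large. Put
\[
S_n(z)=\frac1n\sum_{i=1}^n\fr{\Theta_i-z(i)}^2,\qquad V_n(z)=\expect S_n(z),\qquad\sigma^2=V_n(y).
\]
For a polynomial $u$ with coefficients $u_k$, let $|u|_n=\max_kn^k|u_k|$. For a sequence of length $N$, let $\|u\|_*^2=N^{-1}\sum_nu(n)^2$. The Gram matrix of the functions $(n/N)^k$ converges to the nonsingular Hilbert matrix. Hence $|u|_N$, $\|u\|_*$ and $\max_{n\le N}|u(n)|$ are equivalent norms on polynomials of order $m$, uniformly in $N$. Let $\Pi$ be the orthogonal projection of sequences onto these polynomials.

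We use two results from~\cite{MQCMV}.
\begin{itemize}
\item[(A)] For each $\delta>0$ there is $\epsilon>0$ such that, for all large $n$, $V_n(z)\le\sigma^2+\epsilon$ implies $|y+p-z|_n\le\delta$ for some $p\in\mathcal Z$. This is Lemma 6 there, restated without sequences.
\item[(B)] Every minimiser $\widehat z$ of $SS$ satisfies $|\fr{\Theta_n-\widehat z(n)}|\le\frac12-\frac1{2N}$ for all $n\le N$. This is Lemma 10 there.
\end{itemize}

A polynomial $z$ determines the \emph{unwrapped data}
\[
\Omega_n(z)=\Theta_n-\round{\Theta_n-z(n)}=z(n)+\fr{\Theta_n-z(n)}.
\]
Let $\Psi(z)=\Pi\Omega(z)$ be their least squares fit. Then
\begin{equation}\label{eq:descent}
SS(\Psi(z))\le N\|\Omega(z)-\Psi(z)\|_*^2=SS(z)-N\|\Psi(z)-z\|_*^2.
\end{equation}
In particular, every minimiser is a fixed point of $\Psi$.

The algorithm has three steps. Let $\nu=(\log N)^{-1/(m+1)}$, and let $\mathcal G_n$ be the grid of polynomials with $n^ku_k\in\nu\ints$ for all $k$. Define $n_0<\dots<n_J=N$ by $n_{i-1}=\lceil n_i/2\rceil$, stopping at the first value that is at most $2\log^2N$. Thus $n_0\ge\log^2N$.

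\begin{enumerate}
\item Let $z_0$ minimise $S_{n_0}$ over the members of $\mathcal G_{n_0}$ with all coefficients in $[-1,1]$. For $i=1,\dots,J$, let $z_i$ minimise $S_{n_i}$ over the polynomials $z_{i-1}+u$ with $u\in\mathcal G_{n_i}$ and $|u|_{n_i}\le2^m$.
\item Starting from $z_J$, apply $\Psi$ a total of $\lceil\log^2N\rceil$ times. Call the result $z^*$.
\item Let $I$ be the set of $n$ with $|\fr{\Theta_n-z^*(n)}|\ge\frac12-N^{-1}\log^3N$. If $|I|>\log^4N$, return $z^*$. Otherwise consider every $z=z^*+u$ for which $|u|_N\le N^{-1}\log^2N$ and each $N^ku_k$ is a multiple of $1/(2(m+1)N)$. Choose one that minimises $\|\Omega(z)-\Psi(z)\|_*$, and return $\Psi(z)$.
\end{enumerate}

\emph{Cost.} The search for $z_0$ takes polylogarithmic time. Each later search in Step 1 has $O(\log N)$ candidates, and $\sum_in_i=O(N)$. Step 2 takes $O(N\log^2N)$ operations. Step 3 has polylogarithmically many candidates, and for each of them $\Omega(z)$ differs from $\Omega(z^*)$ only on $I$. The fit and its residual are determined by the $m+2$ sums $\sum_n\Omega_n^2$ and $\sum_n(n/N)^k\Omega_n$. These can be updated in $O(|I|)$ operations per candidate. The total is $O(N\log^2N)$.

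\emph{Step 1.} Fix a small $\delta\le1/2$, to be chosen below, and take $\epsilon$ from (A). By Lemma~\ref{lem:uniform}, with probability $1-O(N^{-2})$ we have $\sup_z|S_{n_i}(z)-V_{n_i}(z)|\le\epsilon/3$ for every $i$. Assume this.

We claim that each $z_i$ is within $\delta$ of $y+\mathcal Z$ in the norm $|\cdot|_{n_i}$. The search at stage $i$ contains a candidate within $\nu$ of $y+\mathcal Z$ in that norm. For $i=0$ this holds because $B\subset[-1/2,1/2]^{m+1}$. For $i>0$ it follows from the claim at stage $i-1$, since $|u|_{n_i}\le2^m|u|_{n_{i-1}}$. The function $\fr x^2$ has Lipschitz constant one, so $S_{n_i}(z_i)\le S_{n_i}(y)+(m+1)\nu$. Therefore $V_{n_i}(z_i)\le\sigma^2+2\epsilon/3+(m+1)\nu\le\sigma^2+\epsilon$, and (A) proves the claim.

A minimiser $\widehat z$ likewise has $V_N(\widehat z)\le\sigma^2+\epsilon$. After adding elements of $\mathcal Z$ to $y$ and to $\widehat z$, we may assume that $|y-z_J|_N\le\delta$ and $|y-\widehat z|_N\le\delta$.

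\emph{Step 2.} For a polynomial $u$, put $W_n(u)=\round{\Phi_n+u(n)}$. With $u=y-z$ we have $\fr{\Theta_n-z(n)}=\Phi_n+u(n)-W_n(u)$, and so
\[
y-\Psi(z)=\Pi\bigl(W(y-z)-\Phi\bigr).
\]
Lemma~\ref{lem:contract} in Appendix~\ref{app:contract} gives constants $\delta_0>0$ and $h_0<1$, and an event of probability $1-O(N^{-2})$, which we also assume. Choose $\delta$ so that $\|y-z_J\|_*$ and $\|y-\widehat z\|_*$ are at most $\delta_0/4$. Since $\Psi(\widehat z)=\widehat z$, the lemma shows that
\[
\|\Psi(z)-\widehat z\|_*\le h_0\|z-\widehat z\|_*+C\,\frac{\log N}N\qquad\text{whenever }\|z-\widehat z\|_*\le\delta_0/2.
\]
All the iterates therefore stay within $\delta_0/2$ of $\widehat z$, and $|z^*-\widehat z|_N=O(N^{-1}\log N)$.

\emph{Step 3.} The second assertion of Lemma~\ref{lem:contract} gives $|I|=O(\log^3N)$, so the final search is carried out. One of its candidates $z$ is within $1/(4N)$ of $\widehat z$ at every sample. By (B), this candidate has $\Omega(z)=\Omega(\widehat z)$, so $N\|\Omega(z)-\Psi(z)\|_*^2=\min SS$. The chosen candidate has a residual no larger than this. By~\eqref{eq:descent}, the polynomial returned minimises $SS$. This proves Theorem~\ref{thm:alg}.

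\section{Conclusion}

The cost of least squares unwrapping depends on the regime. For a fixed order and fixed regular noise, the exact estimator can be found in near linear time with high probability. For growing order and low SNR, there is a region in which it recovers the signal but, if tensor PCA is hard, no polynomial time estimator does.

Three questions remain. We have not shown that Hypothesis~\ref{hyp:poly} implies hardness at a fixed SNR, where Theorem~\ref{thm:boolean} gives weaker evidence. We have no lower bound for a fixed order at low SNR. Finally, our reduction uses the whole identifiable region, and it says nothing about signals whose instantaneous frequency is known to stay within the Nyquist band.

\appendix

\section{A deviation bound uniform in the order}\label{app:uniform}

The argument is the grid argument of~\cite[Appendix A]{MQCMV}, with the dependence on $m$ made explicit.

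\begin{lemma}\label{lem:uniform}
Let $\Theta_1,\dots,\Theta_N$ be independent and let $S=SS/N$. For $t>0$, with the supremum taken over polynomials of order $m$,
\[
\prob\Bigl\{\sup_z|S(z)-\expect S(z)|>t+\frac2N\Bigr\}\le2(N+1)^{(m+1)^2}e^{-32Nt^2}.
\]
\end{lemma}
\begin{proof}
Modulo $\mathcal Z$, write $z(n)=\sum_{i\le m}c_i\binom ni$ with $0\le c_i<1$. Round each $c_i$ down to a multiple of $(N+1)^{-m-1}$. This changes each $z(n)$, and hence each of $S(z)$ and $\expect S(z)$, by at most $1/N$. There are $(N+1)^{(m+1)^2}$ rounded polynomials. For each of them $S(z)$ is an average of independent variables in $[0,1/4]$. Hoeffding's inequality and a union bound complete the proof.
\end{proof}

\section{A contraction result}\label{app:contract}

We keep the notation of Section~\ref{sec:alg} and the assumptions of Theorem~\ref{thm:alg}.

\begin{lemma}\label{lem:contract}
There are constants $\delta_0>0$, $h_0<1$ and $C$ such that the following holds with probability $1-O(N^{-2})$. For all polynomials $u,u'$ of order $m$ with $\|u\|_*,\|u'\|_*\le\delta_0$,
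\[
\|\Pi(W(u)-W(u'))\|_*\le h_0\|u-u'\|_*+C\,\frac{\log N}N,
\]
and at most $C\log^3N$ of the times $n$ satisfy $|\fr{\Phi_n+u(n)}|\ge\frac12-N^{-1}\log^3N$.
\end{lemma}
\begin{proof}
Choose $h_1<1$ and $0<\delta_1\le1/4$ such that $f(\fr x)\le h_1$ whenever $|x-1/2|\le\delta_1$. Choose $\delta_0$ such that $\|u\|_*\le\delta_0$ implies $\max_n|u(n)|\le\delta_1/2$. Let $\mathcal N$ be a subset of this ball, of size $O(N^{m+1})$, that approximates each member of the ball to within $1/N$ at every sample.

First let $u,u'\in\mathcal N$ and put $D_n=W_n(u)-W_n(u')$. The $D_n$ are independent and take values in $\{0,\pm1\}$. If $D_n\ne0$, then $\Phi_n$ lies modulo one in a fixed interval of length $|u(n)-u'(n)|$ within distance $\delta_1$ of $1/2$. Hence $\expect|D_n|\le h_1|u(n)-u'(n)|$, and
\[
\|\Pi\expect D\|_*\le\|\expect D\|_*\le h_1\|u-u'\|_*.
\]

Let $b_0,\dots,b_m$ be polynomials that are orthonormal for $\|\cdot\|_*$. By the equivalence of norms they are uniformly bounded on the samples. So $\sum_nb_k(n)(D_n-\expect D_n)$ has bounded terms and variance $O(N\|u-u'\|_*)$. Apply Bernstein's inequality and a union bound over $k$, $u$ and $u'$. With probability $1-O(N^{-2})$, every pair in $\mathcal N$ satisfies
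\[
\|\Pi(D-\expect D)\|_*\le C_1\Bigl(\sqrt{\frac{\|u-u'\|_*\log N}N}+\frac{\log N}N\Bigr)\le\frac{1-h_1}2\|u-u'\|_*+C_2\frac{\log N}N.
\]
This proves the first assertion on $\mathcal N$, with $h_0=(1+h_1)/2$.

Next, for $u\in\mathcal N$ and $t\le\delta_1/2$, each event $|\fr{\Phi_n+u(n)}|\ge\frac12-t$ has probability at most $2t$. Apply the Chernoff bound and a union bound over $\mathcal N$, once with $t=1/N$ and once with $t=2N^{-1}\log^3N$. With probability $1-O(N^{-2})$, the numbers of such times are $O(\log N)$ and $O(\log^3N)$ respectively, for every $u\in\mathcal N$.

The second count, applied to the approximating point in $\mathcal N$, proves the second assertion for every $u$ in the ball. The first count shows that replacing $u$ by its approximating point changes $O(\log N)$ entries of $W(u)$, each by one. Each such change moves $\Pi W(u)$ by $O(1/N)$ in $\|\cdot\|_*$. Replacing both $u$ and $u'$ changes $\|u-u'\|_*$ by at most $2/N$. So the first assertion extends to the whole ball.
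\end{proof}

\end{document}
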